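# The Perron–Frobenius Theorem for Hyperbounded Nonnegative Multilinear Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular vectors of a nonnegative multilinear form are the eigenvectors of an order-preserving multi-homogeneous mapping. The Perron–Frobenius theory of such mappings is finite dimensional and asks the homogeneity matrix $A$ to satisfy $\rho(A)\le 1$. We study nonnegative forms on $L^{p_1}\times\dots\times L^{p_d}$, $1<p_i<\infty$, over standard probability spaces. We assume that the form is hyperbounded, i.e. still bounded for slightly smaller exponents, and we assume no compactness. For every value of $\rho(A)$, we prove that a maximal nonnegative eigenvector exists and that all maximizing sequences are precompact. The number of maximal eigenvectors, counted up to a given accuracy, has a bound that depends on the hyperboundedness constant but not on the dimension. If $\rho(A)\le1$ and the form is weakly irreducible, the maximal eigenvector is positive and unique, and the power method converges to it linearly from any start bounded away from zero. For positive linear operators bounded from $L^p$ to $L^q$, where $1<p\le 2\le q<\infty$ and $p<q$, we obtain the sharp bound $r_{\rm ess}\le\sqrt{(p-1)/(q-1)}\;r$ on $L^2$.

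## 1. Introduction

A nonnegative matrix has a nonnegative eigenvector for its spectral radius. This fact has been extended in two largely separate directions.

The first is nonlinear. Boyd [5] treated $\ell^p$ norms of matrices, and Friedland, Gaubert and Han [8] treated multilinear forms. Gautier, Tudisco and Hein [9, 10] unified such results by means of order-preserving multi-homogeneous mappings. They obtain existence, uniqueness and convergence theorems in finite dimension when the homogeneity matrix satisfies $\rho(A)\le1$. This condition excludes some basic problems, such as the Euclidean norm of a third order tensor and the $p\to q$ norm of a matrix with $p<q$.

The second direction is infinite dimensional. The Krein–Rutman theorem and its nonlinear versions assume compactness, or a bound on a measure of noncompactness [18]. For linear operators there is another route. Gross [14] proved that the norm of a positivity preserving self-adjoint operator on a probability space is an eigenvalue of finite multiplicity, provided that the operator maps $L^2$ into $L^q$ for some $q>2$. Such *hyperbounded* operators need not be compact. Simon and Høegh-Krohn [20] asked whether, in the ergodic Markov case, they have a spectral gap. Miclo [19] proved this four decades later, and his theorem was extended by Wang [22] and Glück [12].

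We show that hyperboundedness yields a Perron–Frobenius theory for multilinear forms, and that its existence part holds also when $\rho(A)>1$. In particular, *every inequality for a nonnegative multilinear form on probability spaces has extremizers at every interior point of its range of exponents.*

The difficulty is that a maximizing sequence may oscillate, and a nonlinear eigenvalue equation does not pass to weak limits. Existence proofs for specific operators usually exclude oscillation by rearrangement or by smoothing, see e.g. [6, 17]. Neither tool is available here. We prove instead that oscillation never increases a bounded nonnegative form. If it did, the product of many oscillations at separated scales would make the form unbounded. Riesz products were used in a related way by Graham, Hare and Ritter [13] and by Hare [15] to bound the Fourier coefficients of $L^p$-improving measures and multipliers. Our argument needs neither a group nor linearity.

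We consider only mappings induced by a multilinear form, and not all the order-preserving mappings of [9]. When $\rho(A)>1$ uniqueness fails in general, and we make no claim on the power method in that case.

Section 2 introduces the setting. The semicontinuity principle is Theorem 3.1. From it we derive our main result, the weak Perron–Frobenius Theorem 4.1. In Section 5 we give a dimension-free bound on the number of maximal eigenvectors. In Section 6 we prove the sharp bound on the essential spectrum of linear operators. Sections 7 and 8 treat positivity, uniqueness and the power method. In each of these sections the results and their discussion come before the proofs.

## 2. Motivation, overview and notation

### 2.1. Multi-homogeneous mappings induced by nonnegative forms

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Let $(\Omega_i,\mu_i)$, $i\in[d]$, be standard Borel probability spaces, and let $\nu\neq0$ be a finite positive measure on $\Omega_1\times\dots\times\Omega_d$. For $\mathbf f=(f_1,\dots,f_d)$ set
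$$\Lambda(\mathbf f)=\int f_1(x_1)\cdots f_d(x_d)\,d\nu(x).$$
The measure $\nu$ may be singular with respect to $\mu_1\otimes\dots\otimes\mu_d$.

For $\mathbf p\in[1,\infty)^d$, let $\|\Lambda\|_{\mathbf p}$ be the least $C\le\infty$ such that $\Lambda(\mathbf f)\le C\prod_i\|f_i\|_{p_i}$ for all nonnegative measurable $f_i$. We say that $\Lambda$ is *bounded at* $\mathbf p$ if $\|\Lambda\|_{\mathbf p}<\infty$. The marginals of $\nu$ are then absolutely continuous with respect to the $\mu_i$.

**Definition 2.1.** $\Lambda$ is *hyperbounded at* $\mathbf p\in(1,\infty)^d$ if it is bounded at some $\mathbf q$ with $1\le q_i<p_i$ for all $i\in[d]$.

Equivalently, $\mathbf p$ is an interior point of the set of exponents at which $\Lambda$ is bounded.

Let $\Lambda$ be bounded at $\mathbf p\in(1,\infty)^d$. Put $\mathcal K_+=L^{p_1}_+\times\dots\times L^{p_d}_+$ and $\mathbb S_+=\{\mathbf f\in\mathcal K_+:\|f_i\|_{p_i}=1\ \forall i\}$. Let $\Lambda_i(\mathbf f)\in L^{p_i'}$ represent the linear functional obtained by fixing all arguments of $\Lambda$ except the $i$-th. Define $F\colon\mathcal K_+\to\mathcal K_+$ by
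$$F_i(\mathbf f)=\Lambda_i(\mathbf f)^{1/(p_i-1)} .$$
This mapping is order-preserving and multi-homogeneous in the sense of [9]:
$$F_i(\alpha_1f_1,\dots,\alpha_df_d)=\Big(\prod_j\alpha_j^{A_{i,j}}\Big)F_i(\mathbf f),\qquad A_{i,i}=0,\quad A_{i,j}=\frac1{p_i-1}\ \ (j\ne i).$$
Write $a_i=1/p_i$ and $\sigma=\sum_ia_i$. The vector $b_i=1-a_i$ satisfies $(A^\top\mathbf b)_j=b_j+\sigma-1$. Hence $\rho(A)-1$ has the sign of $\sigma-1$.

A vector $\mathbf u\in\mathbb S_+$ is an *eigenvector* of $F$ if $F_i(\mathbf u)=\lambda_iu_i$ for all $i$. Integrating $\Lambda_i(\mathbf u)$ against $u_i$ gives
$$\lambda_i^{p_i-1}=\Lambda(\mathbf u).\tag{2.1}$$
As in [9], for positive weights $\mathbf b$ the *spectral radius* $r_{\mathbf b}(F)$ is the supremum of $\prod_i\lambda_i^{b_i}$ over all eigenvectors.

If $\mathbf u\in\mathbb S_+$ and $\Lambda(\mathbf u)=\|\Lambda\|_{\mathbf p}$, then the equality case of Hölder's inequality gives
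$$\Lambda_i(\mathbf u)=\|\Lambda\|_{\mathbf p}\,u_i^{p_i-1}\qquad\forall i\in[d].\tag{2.2}$$
We call such a $\mathbf u$ a *maximal eigenvector*. A sequence $\mathbf f^k\in\mathbb S_+$ is *maximizing* if $\Lambda(\mathbf f^k)\to\|\Lambda\|_{\mathbf p}$.

**Example 2.2.** If the $\Omega_i$ are finite, then $\nu$ is a nonnegative tensor and the eigenvectors of $F$ are its nonnegative $\ell^{p_1,\dots,p_d}$-singular vectors, up to the weights $\mu_i$.

**Example 2.3.** A positive operator $T\colon L^p\to L^q$ defines the form $\Lambda(f,g)=\int g\,Tf$, which is bounded at $(p,q')$. On standard Borel spaces this form is given by a measure $\nu$. Let $T_\kappa$ be the noise operator on $\{-1,1\}^{\mathbb N}$, which multiplies Walsh functions of degree $m$ by $\kappa^m$. For $1<p<q$ and $0<\kappa\le\sqrt{(p-1)/(q-1)}$, it is positive and maps $L^p$ into $L^q$ [4]. It is not compact.

**Example 2.4.** On the circle, let
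$$\Lambda(f,g,h)=\iint K(x,y)f(x)g(y)h(x+y)\,dx\,dy$$
with $K\geq0$ bounded and nonzero. By Young's inequality, $\Lambda$ is bounded at $(\frac32,\frac32,\frac32)$. So it is hyperbounded at $(2,2,2)$, where $\rho(A)=2$. For $K=1$, the functions $1+\cos kx$ show that $F$ is not compact. More generally, local Radon-like forms [21] and nonlinear Brascamp–Lieb forms [3] are hyperbounded at all interior points of their ranges of exponents.

### 2.2. Notation and preliminary estimates

If $\Lambda$ is bounded at $\mathbf q$, define on $L^1_+\times\dots\times L^1_+$
$$\Phi_{\mathbf q}(\mathbf y)=\Lambda\big(y_1^{1/q_1},\dots,y_d^{1/q_d}\big).$$
Since $|s^{1/q}-t^{1/q}|\le|s-t|^{1/q}$, multilinearity gives
$$|\Phi_{\mathbf q}(\mathbf y)-\Phi_{\mathbf q}(\mathbf y')|\le\|\Lambda\|_{\mathbf q}\,R^d\sum_i\|y_i-y_i'\|_1^{1/q_i}\tag{2.3}$$
whenever all components have $L^1$ norm at most $R$, with $R\ge1$. We also use
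$$\|f\,1_{\{|f|>L\}}\|_q\le L^{1-p/q}\qquad\text{if }\|f\|_p\le1\text{ and } q<p.\tag{2.4}$$
Finally, we write $[y]_L=\min\{\max\{y,1/L\},L\}$.

## 3. A semicontinuity principle

If $\sum_i1/q_i\le1$, then $\Phi_{\mathbf q}$ is concave and continuous, hence weakly upper semicontinuous. Beyond this threshold concavity is lost. Our first result shows that semicontinuity survives.

**Theorem 3.1.** *Let $\Lambda$ be bounded at $\mathbf q\in[1,\infty)^d$. If $y_i^k\ge0$ and $y_i^k\to y_i$ weakly in $L^1(\mu_i)$ for every $i\in[d]$, then*
$$\limsup_{k\to\infty}\Phi_{\mathbf q}(\mathbf y^k)\le\Phi_{\mathbf q}(\mathbf y).$$

Note that $\|\Lambda\|_{\mathbf q}$ does not appear in the conclusion. Only its finiteness matters.

### 3.1. Riesz products

**Lemma 3.2.** *Let $\Lambda$ be bounded at $\mathbf q$. Let $w_i^k\ge0$ be uniformly bounded functions with $w_i^k\to1$ in the weak-star topology of $L^\infty(\mu_i)$. If*
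$$G^k(x)=\prod_iw_i^k(x_i)^{1/q_i}$$
*converges to $G$ in the weak-star topology of $L^\infty(\nu)$, then $G\le1$ $\nu$-almost everywhere.*

*Proof.* Fix $\ell\ge1$. For any indices $k_1,\dots,k_\ell$, boundedness gives
$$\int G^{k_1}\cdots G^{k_\ell}\,d\nu\le\|\Lambda\|_{\mathbf q}\prod_{i=1}^d\Big(\int w_i^{k_1}\cdots w_i^{k_\ell}\,d\mu_i\Big)^{1/q_i}.$$
Let $k_\ell\to\infty$, then $k_{\ell-1}\to\infty$, and so on. At each step the remaining factors form a fixed bounded function. We obtain $\int G^\ell d\nu\le\|\Lambda\|_{\mathbf q}$. As $G\ge0$ and $\ell$ is arbitrary, $G\le1$. ∎

*Proof of Theorem 3.1.* We may assume that $\Phi_{\mathbf q}(\mathbf y^k)$ converges. Let $\eta\in(0,1)$. By the Dunford–Pettis theorem [1], the sequences $y_i^k$ are uniformly integrable. So there is $L$ such that $\tilde y_i^k=[y_i^k]_L$ satisfies $\|y_i^k-\tilde y_i^k\|_1\le\eta$ for all $i,k$.

Along a subsequence, $\tilde y_i^k\to\tilde y_i$ in the weak-star topology. Then $1/L\le\tilde y_i\le L$ and $\|y_i-\tilde y_i\|_1\le\eta$. Put $w_i^k=\tilde y_i^k/\tilde y_i$, and pass to a further subsequence along which $G^k$ has a weak-star limit $G$. By Lemma 3.2,
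$$\Phi_{\mathbf q}(\tilde{\mathbf y}^k)=\int G^k\prod_i\tilde y_i^{1/q_i}\,d\nu\ \longrightarrow\ \int G\prod_i\tilde y_i^{1/q_i}\,d\nu\le\Phi_{\mathbf q}(\tilde{\mathbf y}).$$
Now apply (2.3) and let $\eta\to0$. ∎

## 4. Spectral radius

In infinite dimension it is not clear that $F$ has any eigenvector. The following weak Perron–Frobenius theorem places no restriction on $\rho(A)$.

**Theorem 4.1.** *Let $\Lambda$ be hyperbounded at $\mathbf p$. Then every maximizing sequence has a subsequence that converges in norm to a maximal eigenvector of $F$. In particular, the maximal eigenvectors form a nonempty compact set, and*
$$r_{\mathbf b}(F)=\|\Lambda\|_{\mathbf p}^{\gamma},\qquad\gamma=\sum_i\frac{b_i}{p_i-1}.$$

For $d=2$ and $\mathbf p=(2,2)$, this recovers the theorem of Gross [14] quoted in the introduction. In Examples 2.3 and 2.4 it gives extremizers at all interior exponents.

The theorem also justifies discretization. Restrict $\Lambda$ to step functions on increasing finite partitions that generate the $\sigma$-fields. This gives a sequence of nonnegative tensors. By martingale convergence, their maximal singular vectors form a maximizing sequence, so a subsequence converges in norm.

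Neither hypothesis can be dropped.

**Example 4.2.** The form $\int_0^1xf(x)g(x)\,dx$ is nonnegative and bounded at $(2,2)$, but its norm is not attained. Next, let $\epsilon_k$ be the Rademacher functions. By Khintchine's inequality, the signed form $\sum_k(1-\frac1k)\langle f,\epsilon_k\rangle\langle g,\epsilon_k\rangle$ is bounded on $L^q\times L^q$ for all $q>1$. Its norm at $(2,2)$ is not attained.

For $d=2$ we can also treat endpoint exponents.

**Theorem 4.3.** *Let $1<p\le q<\infty$, and let $T\colon L^p\to L^q$ be a bounded positive operator between standard $\sigma$-finite measure spaces. Suppose that $f^k\ge0$, $\|f^k\|_p=1$, $\|Tf^k\|_q\to\|T\|$, and that $f^k$ does not converge weakly to $0$. Then $T$ attains its norm.*

The usual criteria of this kind, due to Lieb [17] and to Fanelli, Vega and Visciglia [7], also require $Tf^k$ to converge almost everywhere. For positive operators, this requirement is therefore not needed to obtain an extremizer.

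### 4.1. Compactness of maximizing sequences

*Proof of Theorem 4.1.* Let $\mathbf q$ be as in Definition 2.1 and let $\mathbf f^k$ be maximizing. The functions $y_i^k=(f_i^k)^{q_i}$ are unit vectors of the uniformly convex space $L^{p_i/q_i}$. Along a subsequence they converge weakly there, and hence in $L^1$, to some $y_i\ge0$.

Put $u_i=y_i^{1/q_i}$, so that $\|u_i\|_{p_i}\le1$. By Theorem 3.1,
$$\|\Lambda\|_{\mathbf p}\le\Lambda(\mathbf u)\le\|\Lambda\|_{\mathbf p}\prod_i\|u_i\|_{p_i}.$$
Thus $\mathbf u\in\mathbb S_+$ is a maximal eigenvector. In particular $\|y_i\|_{p_i/q_i}=1$, and uniform convexity shows that $y_i^k\to y_i$ in norm. Since $|f_i^k-u_i|^{q_i}\le|y_i^k-y_i|$, we get $f_i^k\to u_i$ in $L^{p_i}$. The formula for $r_{\mathbf b}(F)$ follows from (2.1). ∎

**Remark 4.4.** Suppose that all the spaces and exponents coincide and that $\nu$ is symmetric. Taking all $q_i$ equal, the same proof applies to the maximization of $\Lambda(f,\dots,f)$. By the Lagrange multiplier rule, it gives a maximal solution of $\Lambda_1(u,\dots,u)=\lambda u^{p-1}$. For $p=2$ this is the Z-eigenvalue problem.

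*Proof of Theorem 4.3.* Assume $T\ne0$. After a change of density, both measures are probabilities. Let $\Lambda$ be the form of Example 2.3 and let $\mathbf p=(p,q')$, so that $a_1+a_2\ge1$. Complete $f_1^k=f^k$ to a maximizing sequence $\mathbf f^k$. We may assume that $f^k$ has a nonzero weak limit.

We use the subsequence splitting lemma [1]. Along a subsequence, it gives $f_i^k=g_i^k+e_i^k$ with disjointly supported summands, where $(g_i^k)^{p_i}$ converges weakly in $L^1$ to some $u_i^{p_i}$ and the supports of the $e_i^k$ have measures tending to $0$. Put $m_i=\|u_i\|_{p_i}^{p_i}$. Since $e_i^k\to0$ weakly, we have $m_1>0$.

The mixed terms tend to zero. Indeed,
$$\Lambda(g_1^k,e_2^k)\le L\,\Lambda(1,e_2^k)+\|T\|\,\|(g_1^k-L)_+\|_{p_1}.$$
The first term tends to $0$, and the second is uniformly small for large $L$. The term $\Lambda(e_1^k,g_2^k)$ is treated in the same way. Theorem 3.1 now gives
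$$\|T\|\le\Lambda(\mathbf u)+\|T\|(1-m_1)^{a_1}(1-m_2)^{a_2}.$$
Hence $\Lambda(\mathbf u)>0$ and $m_2>0$. By Hölder's inequality,
$$m_1^{a_1}m_2^{a_2}+(1-m_1)^{a_1}(1-m_2)^{a_2}\le1.$$
Therefore $\Lambda(\mathbf u)\ge\|T\|\,\|u_1\|_{p_1}\|u_2\|_{p_2}$, and $T$ attains its norm at $u_1$. ∎

## 5. Multiplicity of maximal eigenvectors

If $\rho(A)>1$, the identity tensor of dimension $n$ has $n$ maximal eigenvectors with disjoint supports. Its hyperboundedness constant grows like a power of $n$. The next theorem shows that this constant controls the multiplicity in general, whatever the size and sparsity of the tensor. Distances on $\mathbb S_+$ are measured by $\max_i\|f_i-g_i\|_{p_i}$.

**Theorem 5.1.** *Let $\frac12\le\theta<1$ with $\theta p_i\ge1$ for all $i$, and suppose that $\|\Lambda\|_{\theta\mathbf p}\le M\|\Lambda\|_{\mathbf p}<\infty$. There is a constant $C$, depending only on $\mathbf p$ and $\theta$, such that for every $\varepsilon\in(0,1)$ the set*
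$$\big\{\mathbf f\in\mathbb S_+:\ \Lambda(\mathbf f)\ge(1-\varepsilon^C/C)\,\|\Lambda\|_{\mathbf p}\big\}$$
*can be covered by $\exp\exp\big(C\varepsilon^{-C}\log^2(2M)\big)$ balls of radius $\varepsilon$.*

We have not tried to optimize the bound. In the proof, Ramsey's theorem takes the place of weak convergence.

### 5.1. A finite Riesz product

*Proof of Theorem 5.1.* Normalize $\|\Lambda\|_{\mathbf p}=1$, so that $M\ge1$. Put $\mathbf q=\theta\mathbf p$, $Q=\max_iq_i$, $s=1/\theta\in(1,2]$ and $\Phi=\Phi_{\mathbf q}$. Constants depend only on $\mathbf p$ and $\theta$. We have
$$\Phi(\mathbf y)\le\prod_i\|y_i\|_s^{1/q_i}\qquad\text{and}\qquad\Phi(\mathbf y)\le M\prod_i\|y_i\|_1^{1/q_i}.\tag{5.1}$$
Let $\delta=c_0\varepsilon^{2Q}$ with $c_0$ small. Suppose that $\mathbf f^1,\dots,\mathbf f^N\in\mathbb S_+$ are $\varepsilon$-separated and satisfy $\Lambda(\mathbf f^k)\ge1-\delta$. It suffices to bound $N$. Put $y_i^k=(f_i^k)^{q_i}$.

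*Step 1: averages have smaller value.* For $k\ne k'$ there is $i$ with $\|y_i^k-y_i^{k'}\|_s\ge\varepsilon^Q$. Unit vectors $y,y'$ of $L^s$ satisfy
$$\|(y+y')/2\|_s\le1-c\|y-y'\|_s^2.$$
Let $\bar{\mathbf y}$ be the average of an even number of distinct $\mathbf y^k$. Grouping them in pairs gives $\sum_i\|\bar y_i\|_s\le d-c\varepsilon^{2Q}$. If $c_0$ is small, (5.1) implies $\Phi(\bar{\mathbf y})\le1-8\delta$.

We have $\|y_i^k-[y_i^k]_L\|_1\le L^{1-s}+L^{-1}$. By (2.3), we can choose $L=(2M/\delta)^{C}$ so that this truncation changes $\Phi$ by at most $\delta$, both at the $\mathbf y^k$ and at their averages. From now on, $\mathbf y^k$ denotes the truncated vector. Thus $1/L\le y_i^k\le L$, $\|y_i^k\|_1\le2$, and
$$\Phi(\mathbf y^k)\ge1-2\delta,\qquad\Phi(\bar{\mathbf y})\le1-7\delta\tag{5.2}$$
for every average as above.

*Step 2: a nearly equilateral subfamily.* Choose an integer $\ell$ with $1\le\ell\le C\delta^{-1}\log(2M/\delta)$ and
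$$4^dM(1+\delta)^{1-\ell}\le\delta.$$
Define $\eta$ by $\eta^{-1}=d\ell L^{2\ell+(2\ell+1)d}$. Let $m$ be the least even integer greater than $dL^2/\eta^2$.

In the Hilbert space $\bigoplus_iL^2(\mu_i)$, colour the pair $\{k,k'\}$ by $\lfloor\|\mathbf y^k-\mathbf y^{k'}\|^2/\eta^2\rfloor$. There are at most $m$ colours. Suppose that $N\ge m^{m^2}$. By Ramsey's theorem there is a monochromatic set of size $m$, say $[m]$. Let $\bar{\mathbf y}$ be its average.

The matrix $\Delta$ of squared distances on $[m]$ has the form $\tau(J-I)+E$. Here $J$ is the all-ones matrix, $0\le\tau\le dL^2$, and $|E_{k,k'}|\le\eta^2$. The Gram matrix of the vectors $\mathbf y^k-\bar{\mathbf y}$ is $-\frac12\Pi\Delta\Pi$, where $\Pi=I-J/m$. Its norm is at most $\frac12(dL^2+m\eta^2)\le m\eta^2$. Hence
$$\frac1m\sum_{k=1}^m\big|\langle\varphi,y_i^k-\bar y_i\rangle\big|\le\eta\|\varphi\|_2\qquad\forall\varphi\in L^2(\mu_i).\tag{5.3}$$

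*Step 3: the product.* Put $w_i^k=y_i^k/\bar y_i\le L^2$. Draw $k_1,\dots,k_\ell$ independently and uniformly from $[m]$, and let
$$Y_i=\bar y_i\,w_i^{k_1}\cdots w_i^{k_\ell}.$$
Inserting the factor $w_i^{k_j}$ changes the integral by $\langle w_i^{k_1}\cdots w_i^{k_{j-1}},\,y_i^{k_j}-\bar y_i\rangle$. So (5.3) gives
$$\mathbb E\,\big|\|Y_i\|_1-\|\bar y_i\|_1\big|\le\ell\eta L^{2\ell}.$$
Except with probability at most $d\ell\eta L^{2\ell}$, all the norms $\|Y_i\|_1$ are therefore at most $3$. They never exceed $L^{2\ell+1}$. By (5.1) and the choice of $\eta$,
$$\mathbb E\,\Phi(\mathbf Y)\le(3^d+1)M\le4^dM.$$

Let $B=\prod_i\bar y_i^{1/q_i}$ and $G=\frac1m\sum_k\prod_i(w_i^k)^{1/q_i}$. By independence, $\mathbb E\,\Phi(\mathbf Y)=\int BG^\ell d\nu$. We also have the pointwise bound $G\le1+\delta+(1+\delta)^{1-\ell}G^\ell$. With (5.2), this gives
$$1-2\delta\le\frac1m\sum_k\Phi(\mathbf y^k)=\int BG\,d\nu\le(1+\delta)(1-7\delta)+\delta,$$
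a contradiction. Hence $N<m^{m^2}$. Since $\log m\le C\ell\log L\le C\delta^{-1}\log^2(2M/\delta)$, the theorem follows. ∎

## 6. Essential spectrum in the linear case

Let $\|T\|_{\rm ess}$ denote the distance from $T$ to the compact operators on $L^2$. The essential spectral radius is $r_{\rm ess}(T)=\lim_n\|T^n\|_{\rm ess}^{1/n}$. The results of [12, 19, 22] give a spectral gap for Markov, or more generally power-bounded, positive hyperbounded operators. Lemma 3.2 determines its optimal size at the level of the essential spectrum.

**Theorem 6.1.** *Let $1<p\le2\le q<\infty$ with $p<q$, and put $\kappa=\sqrt{(p-1)/(q-1)}$. Let $T$ be a positive operator on a standard probability space that is bounded from $L^p$ to $L^q$. Then, as operators on $L^2$,*
$$\|T^n\|_{\rm ess}\le\kappa^n\|T^n\|\quad\forall n\ge1,\qquad\text{and hence}\qquad r_{\rm ess}(T)\le\kappa\,r(T).$$
*The constant $\kappa$ is optimal for every $p$ and $q$.*

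No symmetry, normalization or power-boundedness is assumed. For convolution operators on compact abelian groups, bounds of this type with larger constants appear in [13, 15].

As an application, let $H$ be self-adjoint with $E=\inf\operatorname{spec}H>-\infty$. Suppose that, for some $t>0$ and $q>2$, the operator $e^{-tH}$ preserves positivity and maps $L^2$ into $L^q$. Then the spectrum of $H$ below $E+\frac1{2t}\log(q-1)$ is discrete. This is a sharp form of the answer to the question in [20].

### 6.1. Second order expansion

**Lemma 6.2.** *Let $d=2$ and let $\Lambda$ be bounded at $\mathbf p\in(1,\infty)^2$. Let $\nu'\ll\nu$ be a finite positive measure. Let $g^k(x_1)$ and $h^k(x_2)$ be uniformly bounded real functions that tend to $0$ in the weak-star topologies. If*
$$\int(g^k)^2d\nu'\to U,\qquad\int(h^k)^2d\nu'\to V,\qquad\int g^kh^k\,d\nu'\to W,$$
*then $W^2\le(p_1-1)(p_2-1)\,UV$.*

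*Proof.* Fix $\alpha\in\mathbb R$ and a small $t>0$. Lemma 3.2, applied along subsequences, gives
$$\limsup_k\int\big[(1+tg^k)^{a_1}(1+t\alpha h^k)^{a_2}-1\big]\,d\nu'\le0.$$
Expand the integrand in $t$; the remainder is $O(t^3)$ uniformly in $k$. The linear terms tend to $0$, because the marginals of $\nu'$ are absolutely continuous. Dividing by $t^2$ and letting $t\to0$, we get
$$2\alpha a_1a_2W\le a_1(1-a_1)U+\alpha^2a_2(1-a_2)V.$$
This holds for all $\alpha$, and the discriminant condition is the claim. ∎

*Proof of Theorem 6.1.* If $p=2$, we pass to $T^*\colon L^{q'}\to L^2$, which has the same $\kappa$. So we may assume $p<2$. It suffices to work with real functions.

Put $S=T^n$, fix $\beta>\|S\|$, and let
$$v=\sum_{j\ge0}\beta^{-2j}(S^*S)^j1\in L^2.$$
Then $v\ge1$ and $S^*Sv\le\beta^2v$. For $0\le j\le n$, put $v_j=T^jv$ and $u_j=(T^*)^{n-j}Sv$.

First, let $h_0^k$ be uniformly bounded and tend to $0$ in the weak-star topology. Define $h_j^k=T^j(vh_0^k)/v_j$, with value $0$ where $v_j=0$. By positivity, these functions are uniformly bounded and $v_{j+1}h_{j+1}^k=T(v_jh_j^k)$. Since $v_jh_j^k\to0$ weakly in $L^2$, they also tend to $0$ in the weak-star topology.

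Apply Lemma 6.2 to the form of $T$ at $(p,q')$, with the functions $h_j^k,h_{j+1}^k$ and the measure $d\nu'=v_j(x_1)u_{j+1}(x_2)\,d\nu$. The first integral in the lemma equals $\int u_jv_j(h_j^k)^2$. The other two both equal $\int u_{j+1}v_{j+1}(h_{j+1}^k)^2$. Arguing along subsequences, we get
$$\limsup_k\int u_{j+1}v_{j+1}(h_{j+1}^k)^2\le\kappa^2\limsup_k\int u_jv_j(h_j^k)^2.$$
As $u_n=v_n$ and $u_0\le\beta^2v$, iteration gives
$$\limsup_k\|S(vh_0^k)\|_2\le\kappa^n\beta\limsup_k\|vh_0^k\|_2.\tag{6.1}$$

Now let $f^k$ be a weakly null sequence of unit vectors in $L^2$ such that $\|Sf^k\|_2$ converges. Fix $L$. Along a subsequence, $g^k=f^k1_{\{|f^k|\le L\}}$ has a weak-star limit $g$. By (2.4), $\|f^k-g^k\|_p\le L^{1-2/p}$, and therefore $\|g\|_p\le L^{1-2/p}$. Moreover, $\limsup_k\|g^k-g\|_2\le1$. Taking $h_0^k=(g^k-g)/v$ in (6.1), we obtain
$$\lim_k\|Sf^k\|_2\le\kappa^n\beta+2\|S\|_{L^p\to L^2}L^{1-2/p}.$$
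Let $L\to\infty$ and $\beta\to\|S\|$. The supremum of the left side over all such sequences is $\|S\|_{\rm ess}$, so the bounds follow.

The operator $T_\kappa$ of Example 2.3 has norm and spectral radius $1$, and it has the eigenvalue $\kappa$ with infinite multiplicity. So $\kappa$ is optimal. ∎

## 7. Positivity and uniqueness

We call $\Lambda$ *weakly irreducible* if the following holds. Whenever measurable sets $S_i\subset\Omega_i$ satisfy
$$1_{S_1}(x_1)=\dots=1_{S_d}(x_d)\qquad\nu\text{-almost everywhere},$$
they are all null or all of full measure. For tensors, this is the connectivity condition of [8].

**Theorem 7.1.** *Let $\Lambda$ be weakly irreducible and hyperbounded at $\mathbf p$.*

1. *If $\sigma-a_i<1$ for all $i$, then every maximal eigenvector is positive almost everywhere. This condition holds if $\rho(A)\le1$ or if $d=2$.*
2. *If $\rho(A)\le1$, then the maximal eigenvector $\mathbf u$ is unique, and there is $c>0$ such that*
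$$1-\frac{\Lambda(\mathbf f)}{\|\Lambda\|_{\mathbf p}}\ge c\sum_i\big\|f_i^{p_i/2}-u_i^{p_i/2}\big\|_2^2\qquad\forall\mathbf f\in\mathbb S_+.\tag{7.1}$$

Inequality (7.1) is the multilinear counterpart of Miclo's spectral gap. In the linear case, a gap upgrades hyperboundedness to hypercontractivity, by an argument that goes back to Glimm [11]. The same happens here. For stochastic forms, uniqueness thus persists for some $\rho(A)>1$.

**Corollary 7.2.** *Let $\nu$ have marginals $\mu_1,\dots,\mu_d$. Suppose that $\Lambda$ is weakly irreducible and bounded at some $\mathbf q$ with $\sum_i1/q_i>1$. Then there is $\tilde{\mathbf p}\in(1,\infty)^d$ with $\sum_i1/\tilde p_i>1$ such that $\|\Lambda\|_{\tilde{\mathbf p}}=1$ and $(1,\dots,1)$ is the only maximal eigenvector.*

### 7.1. Uniqueness and the spectral gap

Write $\lambda=\|\Lambda\|_{\mathbf p}$. Given a maximal eigenvector $\mathbf u$, let $(X_1,\dots,X_d)$ have law $\lambda^{-1}\prod_iu_i(x_i)\,d\nu$. By (2.2), $X_i$ has law $u_i^{p_i}d\mu_i$. In expectations, a function with index $i$ is evaluated at $X_i$.

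*Proof of Theorem 7.1.* (1) Let $Z_i=\{u_i=0\}$. Suppose that, for some nonempty $I\subsetneq[d]$, the points $x$ with $\{i:x_i\in Z_i\}=I$ have positive $\nu$-measure. For $i\in I$, replace $u_i$ by $(u_i^{p_i}+t1_{Z_i})^{a_i}$.

The form increases by at least $ct^{\alpha}$, where $c>0$ and $\alpha=\sum_{i\in I}a_i<1$. The norms increase by $O(t)$. For small $t>0$, this contradicts maximality. So the indicators of the $Z_i$ agree $\nu$-almost everywhere, and weak irreducibility shows that all $Z_i$ are null.

(2) For $\mathbf f\in\mathbb S_+$ put $h_i=(f_i/u_i)^{p_i/2}$, so that $\mathbb Eh_i^2=1$. Put also $h_0=1$ and $a_0=1-\sigma\ge0$. The inequality of arithmetic and geometric means gives $\prod_{i=0}^dh_i^{2a_i}\le(\sum_{i=0}^da_ih_i)^2$. Hence
$$1-\frac{\Lambda(\mathbf f)}\lambda\ge\frac12\sum_{i,j=0}^da_ia_j\,\mathbb E(h_i-h_j)^2.\tag{7.2}$$
The sum in (7.1) equals $\sum_i\mathbb E(h_i-1)^2$. So (7.2) settles the case $\sigma<1$.

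Let $\sigma=1$. If $\mathbf f$ is maximal, (7.2) shows that $h_1=\dots=h_d$ $\nu$-almost everywhere. Weak irreducibility, applied to the level sets, gives $h_i=1$. This proves uniqueness.

Consider the Markov operator on $\Omega_1\sqcup\dots\sqcup\Omega_d$ defined by
$$(P\mathbf z)_i=\sum_{j\ne i}\frac{a_j}{1-a_i}\,\mathbb E[z_j\mid X_i].$$
It is self-adjoint for the norm $\|\mathbf z\|^2=\sum_ia_i(1-a_i)\mathbb Ez_i^2$, and
$$\langle\mathbf z,(I\pm P)\mathbf z\rangle=\frac12\sum_{i\ne j}a_ia_j\,\mathbb E(z_i\pm z_j)^2.\tag{7.3}$$
We claim that $I-P$ is bounded below on the orthogonal complement of the constants.

By Cheeger's inequality [16], a reversible Markov chain with no such gap has zero conductance. So, if the claim fails, there are sets $S_1^k\sqcup\dots\sqcup S_d^k$ of stationary probability $\pi_k\in(0,\frac12]$ with the following property. The probability $e_k$ that some, but not all, of the events $\{X_i\in S_i^k\}$ occur is $o(\pi_k)$.

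Let $\alpha_k$ be the probability that all these events occur. Then $\pi_k$ and every $\mathbb P(X_i\in S_i^k)$ lie in $[\alpha_k,\alpha_k+e_k]$. For large $k$, let $\mathbf f^k\in\mathbb S_+$ be the normalization of $(u_i1_{S_i^k})_i$. As $\sigma=1$,
$$\frac{\Lambda(\mathbf f^k)}\lambda\ge\frac{\alpha_k}{\alpha_k+e_k}\to1.$$
By Theorem 4.1 and uniqueness, $\mathbf f^k\to\mathbf u$ in norm. This is impossible, since $\mathbb P(X_i\in S_i^k)\le\frac12+o(1)$. The claim follows.

By the claim and (7.3), the right side of (7.2) is at least $c\sum_i\operatorname{Var}h_i$. Finally,
$$\operatorname{Var}h_i=1-(\mathbb Eh_i)^2\ge1-\mathbb Eh_i=\tfrac12\mathbb E(h_i-1)^2,$$
which proves (7.1). ∎

*Proof of Corollary 7.2.* Let $B=\sum_i1/q_i$ and $\mathbf p=B\mathbf q$. Then $\sigma=1$, the form is hyperbounded at $\mathbf p$, and Hölder's inequality shows that $\mathbf u=(1,\dots,1)$ is maximal. For $y_i\ge0$ with $\mathbb Ey_i=1$, put
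$$\phi(t)=\mathbb E\prod_iy_i^{ta_i},\qquad H^2=\sum_i\mathbb E(\sqrt{y_i}-1)^2\le2d.$$
By (7.1), $\phi(1)\le1-cH^2$. We show that $\phi(B)\le1+CH^2$, with $C$ independent of $\mathbf y$.

Let $e_i=y_i^{1/q_i}-1$, and expand $\phi(B)=\mathbb E\prod_i(1+e_i)$. By Jensen's inequality, $\mathbb Ee_i\le0$. In the terms of higher degree, write $e_i=s_i+l_i$ with $l_i=e_i1_{\{y_i>4\}}$. Then
$$|s_i|\le3\min\{1,|\sqrt{y_i}-1|\},\qquad 0\le l_i\le\big(4(\sqrt{y_i}-1)^2\big)^{\beta}\quad\forall\beta\ge1/q_i.$$
So a product of at least two factors $|s_i|$ has expectation at most $CH^2$.

Also $\mathbb E\prod_{i\in I}l_i\le CH^2$ for every nonempty $I$. If $\sum_{i\in I}1/q_i\ge1$, this follows from boundedness at $\mathbf q$. Otherwise, raise the exponents $\beta$ until their sum is $1$ and apply Hölder's inequality. As the $s_i$ are bounded, these two estimates cover all terms of degree at least two.

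Since $\phi$ is convex, we get $\phi(t)\le1-cH^2/2$ for some $t>1$, close to $1$ and independent of $\mathbf y$. Take $\tilde{\mathbf p}=\mathbf p/t$. ∎

## 8. Convergence of the power method

In [9], a linear rate is proved for $\rho(A)<1$ by contraction in Hilbert's projective metric. In our setting the iterates can be at infinite Hilbert distance from $\mathbf u$. Nevertheless, a global linear rate holds, including in the case $\rho(A)=1$.

**Theorem 8.1.** *Let $\Lambda$ be weakly irreducible and hyperbounded at $\mathbf p$, with $\rho(A)\le1$. Let $\mathbf u$ be its maximal eigenvector. Let $\mathbf f^0\in\mathbb S_+$ be bounded away from zero, for instance $\mathbf f^0=(1,\dots,1)$, and define*
$$f_i^{k+1}=\frac{F_i(\mathbf f^k)}{\|F_i(\mathbf f^k)\|_{p_i}}.$$
*Then there are $C<\infty$ and $\tau<1$, depending on $\Lambda$, $\mathbf p$ and $\mathbf f^0$, such that*
$$\|f_i^k-u_i\|_{p_i}\le C\tau^k\qquad\forall i\in[d],\ k\ge0.$$

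### 8.1. Convergence analysis

We use a relative entropy as a Lyapunov function, as in Arimoto's analysis of the channel capacity iteration [2]. The spectral gap controls the region where the iterates are too small.

*Proof of Theorem 8.1.* We keep the notation of Section 7.1. For an iterate $\mathbf f$, put $z_i=p_i\log(f_i/u_i)$ and $h_i=e^{z_i/2}$. Let $z_i^-$ be the negative part of $z_i$, and define
$$D=-\sum_ia_i(1-a_i)\,\mathbb Ez_i,\qquad H^2=\sum_i\mathbb E(h_i-1)^2.$$
Primes refer to the next iterate. By Pinsker's inequality,
$$\|f_i-u_i\|_{p_i}^{p_i}\le\mathbb E|e^{z_i}-1|\le\sqrt{-2\,\mathbb Ez_i}.$$
So it suffices to show that $D$ decays geometrically.

Let $\mathbf q$ be as in Definition 2.1. By (2.4),
$$\mathbb P(u_i(X_i)>L)=\lambda^{-1}\Lambda(u_1,\dots,u_i1_{\{u_i>L\}},\dots,u_d)\le\lambda^{-1}\|\Lambda\|_{\mathbf q}L^{1-p_i/q_i}.$$
Hence $\mathbb E(z_i^-)^2<\infty$ and $D<\infty$ at the start.

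Let $\ell_i=\|\Lambda_i(\mathbf f)\|_{p_i'}\le\lambda$. We have
$$\Lambda_i(\mathbf f)=\lambda u_i^{p_i-1}\,\mathbb E\Big[\prod_{j\ne i}e^{a_jz_j}\,\Big|\,X_i\Big].$$
So the iterates remain positive, and Jensen's inequality gives
$$(1-a_i)z_i'\ge\log(\lambda/\ell_i)+\sum_{j\ne i}a_j\,\mathbb E[z_j\mid X_i].\tag{8.1}$$
Multiply by $a_i$, take expectations and sum over $i$. Since $\mathbb Ez_j\le0$ and $\sigma-a_j\le\sigma(1-a_j)$, we obtain
$$D'\le\sigma D-\sum_ia_i\log(\lambda/\ell_i).$$
This settles the case $\sigma<1$.

Let $\sigma=1$. The number $\ell_i$ is the value of $\Lambda$ when $f_i$ alone is replaced by $f_i'$. By (7.1), it follows that $\log(\lambda/\ell_i)\ge c\sum_{j\ne i}\mathbb E(h_j-1)^2$. Thus, for some $c_1>0$,
$$D'\le D-c_1H^2.\tag{8.2}$$

The subspace $\{\mathbf z:\mathbb Ez_i=0\ \forall i\}$ is invariant under $P$, and $P$ has norm $\beta<1$ on it. Indeed, $I-P$ is bounded below there by the claim in Section 7.1. The same holds for $I+P$ by (7.3). For $d=2$, change the sign of $z_2$. For $d\ge3$, use $2z_i=(z_i+z_j)+(z_i+z_l)-(z_j+z_l)$ with $i,j,l$ distinct.

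Put $N=\|\mathbf z^-\|$. By (8.1), $\mathbf z'\ge P\mathbf z$, so $(\mathbf z')^-\le P\mathbf z^-$. Therefore $N$ does not increase, and
$$N'^2\le\beta^2N^2+\sum_i(\mathbb Ez_i^-)^2.$$
The elementary bound $1-e^{-t/2}\ge t/(2+t)$, valid for $t\ge0$, gives $z_i^-\le|h_i-1|(2+z_i^-)$. Since $N$ stays bounded, the Cauchy–Schwarz inequality yields
$$N'^2\le\beta^2N^2+C_1H^2,\tag{8.3}$$
with $C_1$ independent of the iterate.

Finally, $e^z-1-z\le2(e^{z/2}-1)^2+(z^-)^2$ for all real $z$. As $\mathbb Ee^{z_i}=1$, this gives $D\le2H^2+N^2$. Let $V=D+\frac{c_1}{2C_1}N^2$. By (8.2) and (8.3),
$$V'\le V-\frac{c_1}2H^2-\frac{c_1(1-\beta^2)}{2C_1}N^2\le(1-c_2)V$$
for some $c_2>0$. Hence $V$, and with it $D$, decays geometrically. ∎
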